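# The Complexity of Nonlinear Search in Submodular Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Line search in the polyhedron of a submodular function on $n$ elements takes strongly polynomial time. This paper determines what happens when the line is bent. Finding where a parabola first leaves the polyhedron requires $\Omega(2^{n/2})$ oracle calls, and is NP-hard for cut functions. Given a routine for roots of univariate polynomials, $O(dn^2 2^{n/2})$ submodular function minimizations suffice for every polynomial curve of degree $d$. The same exponent governs parametric minimization along a line: the maximum number of breakpoints lies between $2^{\lfloor n/2\rfloor+1}-2$ and $O(\sqrt n\,2^{n/2})$.

We also classify the problem of inflating a linear image of a fixed compact convex semialgebraic set containing the origin. It is strongly polynomial if the set is a polytope, and requires exponentially many oracle calls otherwise. If the origin is an interior point and the extreme points form a set of dimension $m\ge1$, then $O(\varepsilon^{-m/2})$ line searches give relative error $\varepsilon$, and this exponent is optimal.

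## 1 Introduction

Consider a set $V$ of $n$ elements and a function $f:2^V\to\mathbf R$ that is *submodular*:

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad(X,Y\subseteq V).$$

For $x\in\mathbf R^V$ write $x(X)=\sum_{v\in X}x(v)$. When $f(\emptyset)=0$, the *submodular polyhedron* of $f$ is

$$\mathbf P(f)=\{x\in\mathbf R^V\mid x(X)\le f(X)\ \ (X\subseteq V)\}.$$

The line search problem LSSP asks for the largest $t$ with $x_0+ta\in\mathbf P(f)$, where $x_0\in\mathbf P(f)$. Nagano [13] solved it in strongly polynomial time for directions $a$ of arbitrary signs. Goemans, Gupta and Jaillet [10] later proved that the discrete Newton method needs $O(n^2)$ iterations, and Gupta and Zhu [11] gave a faster weakly polynomial method.

We ask how much of this tractability depends on the straightness of the line. The first generalization replaces the line by a curve.

**Problem Curve Search in Submodular Polyhedra (CSSP)**

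*Instance:* A submodular function $f$ with $f(\emptyset)=0$, a number $T>0$, and a curve $x_t=x_0+ta_1+\dots+t^da_d$ in $\mathbf R^V$ with $x_0\in\mathbf P(f)$.

*Task:* Find $t^*=\max\{t\in[0,T]\mid x_s\in\mathbf P(f)\text{ for all }s\in[0,t]\}$.

The second replaces the single direction by a family of directions. Fix a compact convex set $K\subseteq\mathbf R^D$ containing the origin, and let $H(z)=\max_{y\in K}\langle z,y\rangle$.

**Problem Body Search in Submodular Polyhedra (BSSP($K$))**

*Instance:* A nonnegative submodular function $f$ with $f(\emptyset)=0$, and vectors $z(v)\in\mathbf R^D$ for $v\in V$.

*Task:* Find $t^*=\sup\{t\ge0\mid t\,(\langle z(v),y\rangle)_{v\in V}\in\mathbf P(f)\text{ for all }y\in K\}$.

Like LSSP, this is a minimum-ratio problem. With $z(X)=\sum_{v\in X}z(v)$,

$$t^*=\min\{f(X)/H(z(X))\mid X\subseteq V,\ H(z(X))>0\}.\tag{1}$$

If $K$ is a segment issuing from the origin, we recover LSSP. If $K$ is a disc, we inflate an ellipse inside $\mathbf P(f)$.

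Both problems are related to the concave piecewise linear function

$$h(t)=\min_{X\subseteq V}\{f(X)-ta(X)\},\tag{2}$$

on which the Newton method operates. Nagano bounds the number of its pieces by $2^n$. There are at most $n+1$ pieces if $a\ge0$, and the number for general $a$ was left open in [10].

This paper proves the following.

1. **Breakpoints.** The function $h$ has $O(\sqrt n\,2^{n/2})$ breakpoints. Conversely, every set of $2^{\lfloor n/2\rfloor+1}-2$ real numbers is the breakpoint set of some $h$ (Theorems 3.1 and 3.2).
2. **Curves.** For each fixed $d\ge2$, the oracle complexity of CSSP is $2^{n/2}$ up to a polynomial factor. The lower bound holds when only one coordinate of the curve is nonlinear, for randomized algorithms, and for any approximation factor. For cut functions the problem is NP-hard (Theorems 4.1, 4.5 and 4.6).
3. **Bodies.** For semialgebraic $K$, polynomially many oracle calls solve BSSP($K$) if and only if $K$ is a polytope. When the origin is interior to $K$, the dimension of the set of extreme points determines the optimal exponent of $1/\varepsilon$ for approximation (Theorem 5.1).

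Thus the tractable semialgebraic bodies are exactly those for which finitely many line searches suffice. The hard instances use numbers exponential in $n$, and those of Theorem 3.2 may use larger ones. We do not close the gap of order $\sqrt n$ in the first result.

Several earlier results are close to ours. Carstensen [5] found parametric minimum cut problems with exponentially many breakpoints. A parameter on the arcs can be moved to auxiliary vertices, so superpolynomial growth of the number of pieces in (2) should not be regarded as new. Our contributions here are the exact exponent and the freedom to prescribe the breakpoints. Allman, Lo and McCormick [1] showed that with two parameters all $2^n$ cuts can be optimal. Disser and Skutella [6] encoded NP-hard questions in parametric minimum cost flows.

Pardalos and Vavasis [14] and Matsui [12] proved that a single nonconvex quadratic term makes linear programming NP-hard. We borrow their idea of squaring a linear form with geometrically growing coefficients. The difficulty is to carry it out inside one submodular function, with no side constraints. We also use the doubling of variables familiar from roof duality [3], and the usual method of hiding a set from an oracle algorithm (see, for example, [15]).

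Section 2 fixes the oracle model and gives two lemmas. Section 3 counts the breakpoints of $h$. Sections 4 and 5 treat curves and bodies, respectively.

## 2 Preliminaries

We write $X+u$ for $X\cup\{u\}$. For distinct $u,v\notin X$, put

$$\Delta_{uv}f(X)=f(X+u)+f(X+v)-f(X)-f(X+u+v).$$

The quantity $f(X)+f(Y)-f(X\cup Y)-f(X\cap Y)$ is a sum of $|X\setminus Y|\cdot|Y\setminus X|$ such second differences. Hence $f$ is submodular exactly when all of them are nonnegative. If all are at least $\sigma\ge0$, the submodular inequality has slack at least $\sigma$ for every incomparable pair.

For $y\in\mathbf R^V$ let $f_y(X)=f(X)-y(X)$. The minimizers of $f_y$ are closed under union and intersection, so there is a unique minimal one. It can be found in strongly polynomial time (see [13]). The next lemma is a form of Topkis's monotonicity theorem [16].

**Lemma 2.1** *Let $X$ minimize $f_y$ and let $X'$ minimize $f_{y'}$. Then $(y'-y)(X\setminus X')\le0$. If $y\le y'$ and $X$ is the minimal minimizer, then $X\subseteq X'$.*

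**Proof** By submodularity,

$$[f_y(X\cap X')-f_y(X)]+[f_{y'}(X\cup X')-f_{y'}(X')]\le(y-y')(X\setminus X').$$

Both brackets are nonnegative, which gives the first claim. If $y\le y'$, both vanish, and so $X\cap X'$ minimizes $f_y$. □

An *oracle call* is either an evaluation of $f$ or a *minimization*. A minimization takes any $y\in\mathbf R^V$ and returns the minimal minimizer of $f_y$ together with its value.

Our lower bounds allow both kinds of calls and unlimited other computation. They bound the worst-case number of calls of any randomized algorithm that is correct with probability at least $2/3$ on every instance. An instance can be padded with an element on which $f$ does not depend and all other data vanish. It therefore suffices to treat one parity of $n$.

**Lemma 2.2** *Suppose that all second differences of $f$ exceed $2\delta$, where $\delta>0$. Let $\mathcal F$ be a family of $N$ pairwise incomparable sets. For $Z\in\mathcal F$, obtain $f^Z$ from $f$ by lowering the value at $Z$ by $\delta$. Then every $f^Z$ is submodular, and distinguishing $f$ from the functions $f^Z$ requires at least $N/3$ oracle calls.*

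**Proof** Each second difference changes by at most $\delta$, so $f^Z$ is submodular.

Say that a call *touches* $Z$ if it is the evaluation at $Z$, or a minimization with $f_y(Z)\le\min f_y+\delta$. A call that does not touch $Z$ has the same answer for $f$ and $f^Z$. For distinct $Z,Z'\in\mathcal F$,

$$f_y(Z)+f_y(Z')>f_y(Z\cup Z')+f_y(Z\cap Z')+2\delta\ge2\min f_y+2\delta .$$

Thus each call touches at most one member of $\mathcal F$.

If the algorithm makes at most $q$ calls on $f$, some $Z$ is touched with probability at most $q/N$. When $Z$ is not touched, the runs on $f$ and $f^Z$ with the same random choices coincide. The probabilities of answering "$f$" must differ by at least $1/3$, so $q/N\ge1/3$. □

## 3 The number of breakpoints

Let $V_+$ and $V_-$ be the sets on which $a$ is positive and negative, and let $n_+$ and $n_-$ be their sizes. The upper bound comes from the fact that either part of a minimizer almost determines the other.

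**Theorem 3.1** *The number of linear pieces of $h$ is at most*

$$\sum_{r=0}^{n_+}\sum_{s=0}^{n_-}\min\left\{\binom{n_+}{r},\binom{n_-}{s}\right\}=O(\sqrt n\,2^{n/2}).$$

**Proof** Choose points $t_1<t_2<\cdots$, one in the interior of each piece, and a minimizer $X_i$ at each $t_i$. The slopes $-a(X_i)$ are distinct. For $i<j$, Lemma 2.1 gives

$$a(X_i\setminus X_j)\le0\le a(X_j\setminus X_i).\tag{3}$$

Consider the indices with $|X_i\cap V_+|=r$ and $|X_i\cap V_-|=s$. Suppose that two of these sets, $X_i$ and $X_j$ with $i<j$, agree on $V_-$. The first inequality in (3) forces $X_i\cap V_+\subseteq X_j\cap V_+$. These sets have equal size, so $a(X_i)=a(X_j)$, a contradiction. By the second inequality, no two of the sets agree on $V_+$ either. This proves the bound by the double sum.

To estimate the sum, replace each minimum by the geometric mean. Put $\omega_r=1+(2r-p)^2/(p+1)$. Then $\sum_r\binom pr\omega_r\le2^{p+1}$ and $\sum_r\omega_r^{-1}=O(\sqrt{p+1})$. The Cauchy–Schwarz inequality gives

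$$\sum_{r=0}^p\binom pr^{1/2}=O\big((p+1)^{1/4}2^{p/2}\big).$$

Multiply the estimates for $p=n_+$ and $p=n_-$. □

**Theorem 3.2** *Let $n=2k$, and let $S$ be any set of $2^{k+1}-2$ real numbers. There are a submodular function $f$ with $f(\emptyset)=0$ and a vector $a$ for which the breakpoint set of $h$ is $S$.*

**Proof** We prove more by induction on $k$: any finite collection of such sets $S$ can be realized with a common vector $a$ whose entries sum to zero. The case $k=0$ is trivial.

Let $k\ge1$. Write each $S$ in increasing order as $S^-,\sigma,\tau,S^+$, where $|S^\pm|=2^k-2$. Apply the induction hypothesis to all the sets $S^\pm$. We obtain a vector $a$ on a set $U$ of $2k-2$ elements and, for each $S$, submodular functions $f^\pm$ with envelopes $h^\pm$.

Choose $L$ larger than every $|f^\pm(X+u)-f^\pm(X)|$, $|\sigma a(u)|$ and $|\tau a(u)|$ that occurs. Add elements $p,q$ with $a(p)=M$ and $a(q)=-M$. For $X\subseteq U$ define

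$$\begin{aligned}
f(X)&=L|X|, & f(X+q)&=f^-(X)-h^-(\sigma)-M\sigma,\\
f(X+p+q)&=L|U\setminus X|, & f(X+p)&=f^+(X)-h^+(\tau)+M\tau .
\end{aligned}$$

Each of these four functions of $X$ is submodular. The marginal value of $u\in U$ is $L$ when neither new element is present, lies in $[-L,L]$ when one is present, and is $-L$ when both are. Hence $\Delta_{up}f\ge0$ and $\Delta_{uq}f\ge0$. Finally, $\Delta_{pq}f(X)$ equals $M(\tau-\sigma)$ plus a term independent of $M$. One sufficiently large $M$ therefore makes $f$ submodular for every $S$ in the collection. We also require $M>2\sum_{u\in U}|a(u)|$.

Now minimize $f-ta$ over each of the four types of sets. The sets $X+q$ give the increasing function

$$h^-(t)-h^-(\sigma)+M(t-\sigma),$$

which vanishes at $\sigma$. The sets $X+p$ give the decreasing function

$$h^+(t)-h^+(\tau)-M(t-\tau),$$

which vanishes at $\tau$. Since $a(U)=0$, the choice of $L$ shows that the other two minima vanish on $[\sigma,\tau]$. Their slopes are smaller in absolute value than every slope of the first two.

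Consequently $h$ equals the first function for $t\le\sigma$, zero on $[\sigma,\tau]$, and the second function for $t\ge\tau$. Its breakpoint set is $S$. □

If $0$ lies between the two middle points of $S$, then $h(0)=0$ and $f$ is nonnegative. So the lower bound also holds for instances of LSSP with $x_0=\mathbf 0$.

## 4 Search along a curve

### An algorithm

In this subsection we allow arithmetic operations, comparisons, and the computation of real roots of univariate polynomials of degree at most $d$. For $d=2$, square roots suffice.

Let $R\subseteq V$ and $B\subseteq V\setminus R$. Suppose that $x_t(v)$ is nondecreasing on $[t_1,t_2]$ for every $v\in R$. For $A\subseteq R$ put $\phi_t(A)=f(A\cup B)-x_t(A)$, and let $A(t)$ be the minimal minimizer of $\phi_t$. By Lemma 2.1, $A(t)$ grows with $t$. We follow it by the method of Eisner and Severance [7].

**Procedure TRACE($t_1,t_2$)**

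*Input:* The sets $A_1=A(t_1)$ and $A_2=A(t_2)$.

*Step 1:* If $A_1=A_2$, stop.

*Step 2:* Find $t_3\in[t_1,t_2]$ with $\phi_{t_3}(A_1)=\phi_{t_3}(A_2)$, and compute $A_3=A(t_3)$.

*Step 3:* If $\phi_{t_3}(A_3)=\phi_{t_3}(A_1)$, stop. Otherwise run TRACE($t_1,t_3$) and TRACE($t_3,t_2$).

The point $t_3$ exists by continuity. We claim that the sets encountered include a minimizer of $\phi_t$ for every $t\in[t_1,t_2]$. This is clear after a stop in Step 1. After a stop in Step 3, both $A_1$ and $A_2$ minimize $\phi_{t_3}$. For $t\le t_3$, Lemma 2.1 then gives $A(t)=A_1$. For $t\ge t_3$ we have $A(t)\subseteq A_2$, and hence

$$\phi_t(A_2)-\phi_t(A(t))\le\phi_{t_3}(A_2)-\phi_{t_3}(A(t))\le0 .$$

Whenever the procedure recurses, $A_1\subsetneq A_3\subsetneq A_2$. The claim follows by induction on $|A_2\setminus A_1|$. The same induction shows that at most $2|A_2\setminus A_1|-1$ minimizations are performed when $A_1\ne A_2$.

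**Algorithm CSSP**

*Step 1:* Split $[0,T]$ at the roots of the derivatives of the nonconstant coordinates of $x_t$.

*Step 2:* On each interval, divide $V$ into the nondecreasing coordinates and the rest. Let $R$ be a largest class. Reverse the parameter if the coordinates in $R$ are decreasing. For each $B\subseteq V\setminus R$, compute the minimal minimizers at the two ends and run TRACE. Record $A\cup B$ for every set $A$ encountered.

*Step 3:* Return the infimum of the $t\in[0,T]$ at which $x_t(X)>f(X)$ for some recorded $X$. Return $T$ if there is no such $t$.

**Theorem 4.1** *Algorithm CSSP solves Problem CSSP with $O(dn^2 2^{n/2})$ submodular function minimizations and $2^{n/2}\mathrm{poly}(n,d)$ other operations, including root computations.*

**Proof** For every $t$, some recorded set minimizes $f-x_t$. Thus $x_t\in\mathbf P(f)$ exactly when all recorded constraints hold, and Step 3 is correct. There are at most $dn$ intervals. Each has at most $2^{n/2}$ choices of $B$, and each choice takes at most $2n+2$ minimizations. □

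### A submodular function above a parabola

The square $a(X)^2$ is not submodular in general. We construct a submodular function that lies above it and agrees with it on exponentially many sets.

Fix integers $k,b\ge1$. Only $b=1$ is needed for curves; larger $b$ is used in Section 5. Put

$$w_j=(4b+1)^{j-1}\quad(1\le j\le k),\qquad W=b\sum_{j=1}^kw_j=\frac{(4b+1)^k-1}{4}.$$

Let $U$ consist of the $2kb$ elements $p_{ji},q_{ji}$ with $1\le j\le k$ and $1\le i\le b$. Set $a(p_{ji})=w_j$ and $a(q_{ji})=-w_j$, so that $|a(X)|\le W$.

For $X\subseteq U$, let $\alpha_j$ and $\beta_j$ count the elements $p_{ji}$ and $q_{ji}$ in $X$, respectively. Define

$$e_j=\alpha_j+\beta_j-b,\qquad \eta(X)=\sum_jw_je_j=\sum_{u\in X}|a(u)|-W,$$

$$\rho_j=\sum_{i:\,p_{ji}\in X}(2i-1)-\alpha_j^2+\sum_{i:\,q_{ji}\in X}(2i-1)-\beta_j^2 .$$

The number $\rho_j$ is a nonnegative integer. It vanishes exactly when both sets of indices $i$ are initial segments of $\{1,\dots,b\}$.

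Let $\mathcal Z$ be the family of sets with $e_j=\rho_j=0$ for all $j$. A member is specified by a free choice of $\alpha_j\in\{0,\dots,b\}$ for each $j$. Hence $\mathcal Z$ has $(b+1)^k$ members, all of size $kb$. Finally, define

$$\Pi(X)=2\sum_jw_j^2(e_j^2+\rho_j)-\eta(X)^2.\tag{4}$$

**Lemma 4.2**

(a) *Up to a modular function and a constant, $a(X)^2+\Pi(X)$ equals $-4\sum_{j\ne l}w_jw_l\alpha_j\beta_l$. In particular, it is submodular.*

(b) *We have $\Pi\ge\eta^2/4$ everywhere, $\Pi=\eta=0$ on $\mathcal Z$, and $\Pi\ge7/16$ outside $\mathcal Z$.*

**Proof** (a) Put $A=\sum_jw_j\alpha_j$ and $B=\sum_jw_j\beta_j$. Then

$$a(X)^2-\eta(X)^2=(A-B)^2-(A+B-W)^2=-4AB+2W(A+B)-W^2 .$$

Up to a modular function and a constant, $e_j^2+\rho_j$ equals $2\alpha_j\beta_j$. The sum in (4) therefore cancels the terms of $-4AB$ with $j=l$. What remains is a quadratic polynomial in the characteristic vector of $X$ with nonpositive quadratic coefficients.

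(b) If all $e_j$ vanish, then $\eta=0$ and $\Pi=2\sum_jw_j^2\rho_j$, and the claims are clear. Otherwise let $J$ be the largest index with $e_J\ne0$. Since $|e_j|\le b$,

$$\Big|\sum_{j<J}w_je_j\Big|\le\frac{w_J-1}{4},\qquad\text{so}\qquad|\eta|\le\frac54w_J|e_J| .$$

Hence $\Pi\ge(2-\frac{25}{16})w_J^2e_J^2=\frac7{16}w_J^2e_J^2$. This is at least $7/16$ and at least $\frac7{25}\eta^2$. □

The margin in (b) lets us make the function strictly submodular. It also lets us replace the square by any nearby smooth function, in any number of variables.

Take $\ell$ disjoint copies $U_1,\dots,U_\ell$ of $U$, with union $\widehat U$. For $X\subseteq\widehat U$ put $X_\nu=X\cap U_\nu$ and

$$s(X)=(a(X_1),\dots,a(X_\ell)).$$

Let $\widehat{\mathcal Z}$ consist of the $(b+1)^{k\ell}$ sets with every $X_\nu\in\mathcal Z$. These sets have equal size.

**Lemma 4.3** *Let $g$ be a $C^2$ function on $[-W,W]^\ell$ such that every entry of $\nabla^2g-2I$ has absolute value at most $1/(4\ell)$. There is a function $F$ on the subsets of $\widehat U$, with all second differences at least $1/(4\ell)$, such that*

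$$F(X)\ge g(s(X))\quad(X\subseteq\widehat U),\qquad F(Z)=g(s(Z))\quad(Z\in\widehat{\mathcal Z}).\tag{5}$$

**Proof** Define

$$F(X)=g(s(X))+\sum_\nu\Pi(X_\nu)-\frac1{4\ell}\Big(\sum_\nu\eta(X_\nu)\Big)^2 .$$

The Cauchy–Schwarz inequality and Lemma 4.2(b) give (5).

For the second differences, split $F$ into three parts.

- The function $\sum_\nu\big(a(X_\nu)^2+\Pi(X_\nu)\big)$ is submodular by Lemma 4.2(a).
- The last term in the definition of $F$ contributes exactly $|a(u)a(v)|/(2\ell)$ to $\Delta_{uv}F$.
- The remainder is $g(s(X))-\|s(X)\|^2$. Its second difference is $-a(u)a(v)$ times an average of one entry of $\nabla^2g-2I$.

Therefore $\Delta_{uv}F\ge|a(u)a(v)|/(4\ell)\ge1/(4\ell)$. □

### Hiding one constraint

We need one more element $r$. Given a function $F$ on the subsets of $\widehat U$ and a number $L\ge1$, define $f$ on $V=\widehat U+r$ by

$$f(X)=F(X)-F(\emptyset)+L|X|,\qquad f(X+r)=F(X)\qquad(X\subseteq\widehat U).\tag{6}$$

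Then $f(\emptyset)=0$ and $\Delta_{ur}f=L$. All other second differences are those of $F$. By increasing $L$, we can make $f$ arbitrarily large on the nonempty sets that avoid $r$.

Applying Lemma 2.2 to the family $\{Z+r\mid Z\in\widehat{\mathcal Z}\}$ gives the following.

**Lemma 4.4** *Let $F$ be as in Lemma 4.3, let $f$ be given by (6), and put $\delta=1/(10\ell)$. For $Z\in\widehat{\mathcal Z}$, let $f^Z$ be obtained by lowering $f(Z+r)$ by $\delta$. These functions are submodular, and distinguishing $f$ from them requires at least $(b+1)^{k\ell}/3$ oracle calls.*

### Complexity

Let $\chi_r$ denote the unit vector of $r$.

**Theorem 4.5** *Let $n\ge3$ and $\lambda\ge1$. For curves of the form $x_t=x_0+ta_1-t^2\chi_r$, distinguishing $t^*=T$ from $t^*<T/\lambda$ requires at least $2^{\lfloor(n-1)/2\rfloor}/3$ oracle calls.*

**Proof** Take $n=2k+1$, $b=\ell=1$ and $g(s)=s^2$. Put $a(r)=0$, $T=\lambda(2W+1)$, $\tau=t-W-1$, and

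$$x_t=2\tau a-\tau^2\chi_r .\tag{7}$$

Choose $L$ so large that all constraints avoiding $r$ hold throughout $[0,T]$. The slack of each other constraint is

$$f(X+r)-x_t(X+r)=\big(F(X)-a(X)^2\big)+\big(a(X)-\tau\big)^2 .\tag{8}$$

By (5) this is nonnegative, so $t^*=T$ for $f$.

At $t=0$ the slack (8) is at least $1$, so $x_0\in\mathbf P(f^Z)$ for every $Z$. At $t=a(Z)+W+1\le2W+1$, the constraint of $f^Z$ for $Z+r$ is violated by $\delta$. Hence $t^*<2W+1$ for $f^Z$. Apply Lemma 4.4. □

### Networks

The *cut function* $\kappa$ of a capacitated digraph assigns to $X$ the total capacity of the arcs leaving $X$. By Gale's theorem [8], a supply vector with sum zero can be routed exactly when it belongs to $\mathbf P(\kappa)$. So for supplies affine in time, the first infeasible moment is found by one line search.

**Theorem 4.6** *Problem CSSP with $d=2$ is NP-hard for explicitly given cut functions. Deciding whether a network can route the supplies $x_t$ for every $t\in[0,T]$ is coNP-complete, even if two supplies are quadratic in $t$ and all the others are affine.*

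**Proof** We reduce from the NP-complete problem [9] of deciding whether a graph $G$ on $\{1,\dots,k\}$ has a cut with at least $c$ edges. We may assume $1\le c\le k^2$.

Take $b=\ell=1$ and write $p_j,q_j$ for $p_{j1},q_{j1}$. Let $N(X)$ count the ordered pairs $(j,l)$ of adjacent vertices with $p_j,q_l\in X$. Define

$$F(X)=a(X)^2+\Pi(X)+\frac{c-\frac12-N(X)}{4k^2}.$$

The last term has absolute value at most $1/4$. By Lemma 4.2(b), $F(X)>a(X)^2$ outside $\mathcal Z$. A set $Z\in\mathcal Z$ contains exactly one of $p_j,q_j$ for each $j$, and $N(Z)$ is the size of the corresponding cut of $G$. Thus $F(X)<a(X)^2$ for some $X$ if and only if $G$ has a cut with at least $c$ edges.

Define $f$ and $x_t$ by (6) and (7), with $T=2W+2$ and $L$ chosen as before. All numbers have $O(k)$ bits. By (8), $x_0\in\mathbf P(f)$, and $t^*<T$ exactly when the required cut exists.

By Lemma 4.2(a), $f$ is a quadratic polynomial in the characteristic vector $\xi$, with quadratic terms $-c_{uv}\xi_u\xi_v$ and $c_{uv}\ge0$. Since $-\xi_u\xi_v=\xi_u(1-\xi_v)-\xi_u$, we have $f=\kappa+\mu$ for a cut function $\kappa$ and a modular function $\mu$. Replacing $x_t$ by $x_t-\mu$ proves the first claim.

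For the second, add a vertex with supply $-x_t(V)$. Join it to every $v\in V$ by an outgoing arc of capacity at least $\max_{t\in[0,T]}\|x_t\|_1$. Constraints containing the new vertex always hold, and the others are unchanged. Only $r$ and the new vertex have nonlinear supplies. The problem is in coNP, since a violated cut can be checked by minimizing a quadratic on an interval. □

## 5 Search with a convex body

In this section $K\subseteq\mathbf R^D$ is a fixed compact convex semialgebraic set containing the origin. Let $m$ be the dimension of its set of extreme points. Thus $m=0$ exactly when $K$ is a polytope. A disc or a circular cylinder has $m=1$, and a ball in $\mathbf R^D$ has $m=D-1$. All constants may depend on $K$.

### Curvature and extreme points

We use the following facts from real algebraic geometry [2].

- A semialgebraic function on $\mathbf R^D$ is smooth on a dense open semialgebraic set.
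- A semialgebraic set has the same dimension as its closure.
- The image of a smooth semialgebraic map on an open set has dimension equal to the maximum rank of its derivative.

We also use the Yomdin–Gromov lemma [4]. It implies that a compact semialgebraic set of dimension $m$ is a finite union of images of continuous maps on $[0,1]^m$ that are $C^2$ in the interior, with bounded first and second derivatives.

Let $\Omega$ be a dense open semialgebraic set on which $H$ is smooth, and let $E$ be the closure of $\nabla H(\Omega)$. For $z\in\Omega$, the point $\nabla H(z)$ is the unique maximizer of $\langle z,\cdot\rangle$ on $K$, so it is extreme. The support function of $E$ agrees with $H$ on $\Omega$, and hence everywhere. Thus $K=\operatorname{conv}E$, and $E$ contains all the extreme points of $K$. It follows that

$$m=\dim E=\max_{z\in\Omega}\operatorname{rank}\nabla^2H(z).\tag{9}$$

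### Hard instances

Suppose $1\le\ell\le m$. By (9), $\nabla^2H$ has rank $m$ on a nonempty open set. The nonnegative function $H$ cannot vanish identically there, so choose $z_0$ in this set with $H(z_0)>0$. Since the Hessian is positive semidefinite, there are vectors $z_1,\dots,z_\ell$ such that

$$\varphi(s)=H(z_0+s_1z_1+\dots+s_\ell z_\ell)$$

satisfies $\nabla^2\varphi(0)=2I$.

Fix $\theta>0$ with $\theta^2\le\varphi(0)$, so small that on $[-\theta,\theta]^\ell$ the function $\varphi$ is smooth, lies between $\varphi(0)/2$ and $2\varphi(0)$, and satisfies the Hessian condition of Lemma 4.3. The number $\theta$ does not depend on $k$ or $b$.

Given $k$ and $b$, put $R=W/\theta$ and $g(s)=R^2\varphi(s/R)$. Then Lemma 4.3 applies to $g$, and

$$\tfrac12\le g\le2\varphi(0)W^2/\theta^2\qquad\text{on }[-W,W]^\ell .\tag{10}$$

Take $f$ and $f^Z$ from Lemma 4.4, and set

$$z(r)=R^2z_0,\qquad z(u)=R\,a(u)\,z_\nu\quad(u\in U_\nu).$$

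By homogeneity, $H(z(X+r))=g(s(X))$ for $X\subseteq\widehat U$. Choose $L$ so that $f(X)\ge H(z(X))$ for all such $X$.

By (5) and (10), $f$ and all the $f^Z$ are nonnegative. By (1) and (5), the optimal value for $f$ is $1$, whereas for $f^Z$ it is

$$1-\frac{\delta}{g(s(Z))}\le1-\frac{c}{(4b+1)^{2k}},\qquad\text{where }c=\frac{\delta\theta^2}{2\varphi(0)}.\tag{11}$$

These instances have $2kb\ell+1$ elements.

### Complexity

We can now classify Problem BSSP($K$).

**Theorem 5.1** *Let $K$ be a fixed compact convex semialgebraic set containing the origin, whose extreme points form a set of dimension $m$.*

(a) *If $m=0$, then BSSP($K$) is solvable in strongly polynomial time.*

(b) *If $m\ge1$, solving it exactly requires at least $2^{\lfloor(n-1)/2\rfloor}/3$ oracle calls for $n\ge3$.*

(c) *If $m\ge1$, approximating $t^*$ with relative error $\varepsilon$ requires $\varepsilon^{-m/2+o(1)}$ oracle calls as $\varepsilon\to0$, even when $n=O(\log^2(1/\varepsilon))$.*

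(d) *If the origin is interior to $K$, then $O(\varepsilon^{-m/2})$ line searches suffice for relative error $\varepsilon\in(0,1)$.*

**Proof** (a) For each vertex $y$ of $K$, perform a line search in the direction $(\langle z(v),y\rangle)_{v\in V}$ by the algorithm of [13]. A direction with no positive entry has value $+\infty$. By convexity, $t^*$ is the least value obtained.

(b) Use the hard instances with $b=\ell=1$ and apply Lemma 4.4.

(c) Take $\ell=m$ and $b=\lceil\log(1/\varepsilon)\rceil$. Let $k$ be the largest integer with $c(4b+1)^{-2k}\ge3\varepsilon$. For small $\varepsilon$ we have $1\le k=O(\log(1/\varepsilon))$, which gives the bound on $n$.

Since $(1+\varepsilon)(1-3\varepsilon)<1-\varepsilon$, inequality (11) shows that an approximation with relative error $\varepsilon$ distinguishes $f$ from every $f^Z$. By Lemma 4.4 this takes at least $(b+1)^{km}/3$ calls. The maximality of $k$ gives

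$$(4b+1)^k>\frac{\sqrt{c/(3\varepsilon)}}{4b+1}=\varepsilon^{-1/2+o(1)}.$$

The claim follows because $\log(b+1)/\log(4b+1)\to1$.

(d) By (a), we may assume $m\ge1$. Parametrize $E$ by the Yomdin–Gromov lemma, and evaluate each map on the grid of mesh $1/M$ in $[0,1]^m$. This gives $O(M^m)$ points of $K$. Let $K'$ be their convex hull and $H'$ its support function.

Every point of $[0,1]^m$ is a convex combination of the corners of its grid cell. By Taylor's formula, its image is within $O(M^{-2})$ of the same combination of their images. Hence

$$H'(z)\le H(z)\le H'(z)+O(M^{-2})\|z\| .$$

Since the origin is interior to $K$, we have $\|z\|=O(H(z))$. A choice of $M=O(\varepsilon^{-1/2})$ therefore gives $H'\le H\le(1+\varepsilon)H'$. By (1), the optimal value for $K'$ lies in $[t^*,(1+\varepsilon)t^*]$. It is computed as in (a), with one line search for each grid point. □
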